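# Impossibility of Global Linear Convergence for Smooth Bilevel Optimization beyond the Small-gain Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Pu, Chen and Wu (2024) proved that a single-loop algorithm converges linearly from every initial point on strongly-convex-strongly-convex (SC-SC) bilevel problems. In place of the usual gradient bound, they assume that the approximated gradient is globally Lipschitz. We ask whether ordinary smoothness of the two objectives is enough, for this algorithm or for any other. The answer depends on a loop gain. When the gain is small, the single-loop algorithm still converges linearly. When it is large, no deterministic algorithm has a convergence rate that is uniform in the initial distance $R$, even with access to derivatives of all orders. For strongly coupled problems and large $R$, we determine the best possible rate up to absolute constants: $\rho=1-\Theta(1/(\kappa_f\sqrt{\kappa_g}\log R))$, where $\kappa_f$ and $\kappa_g$ are the condition numbers of the two levels. Reaching a fixed accuracy therefore takes $\Theta(\kappa_f\sqrt{\kappa_g}\log^2R)$ queries.

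## 1 Introduction

Bilevel optimization models tasks, such as hyper-parameter tuning (Franceschi et al., 2018), in which a decision is evaluated through the solution of a second problem:

$$\min_{\omega\in\mathbb R^m}\ f_*(\omega):=f(\omega,v_*(\omega)),\qquad v_*(\omega):=\arg\min_{v\in\mathbb R^n}g(\omega,v).\tag{1}$$

In the SC-SC setting, $f_*$ and $g(\omega,\cdot)$ are strongly convex. We write $\omega^*$ for the minimizer of $f_*$.

**Table 1.** Queries needed to reach a fixed accuracy from a large distance $R$. The parameters are defined in Section 2.2. The lower bounds assume $\kappa_g\ge12$.

| Result | Condition | Design | Queries |
|---|---|---|---|
| Li et al. (2024) | Lipschitz approximated gradient | single | $\mathcal O(\log R)$ |
| Ji and Liang (2023) | smoothness | double | $\tilde{\mathcal O}(\sqrt R)$ |
| **Theorem 1(a)** | smoothness, $\gamma\le1/3$ | single | $\mathcal O(\log R)$ |
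| **Theorem 1(b)** | smoothness, $\gamma\ge C_0$ | any | $\Omega(\log^2R)$ |
| **Theorem 2** | smoothness, $\gamma\ge C_0$, $h\ge1$ | optimal | $\Theta(\kappa_f\sqrt{\kappa_g}\log^2R)$ |

Double-loop algorithms solve the lower level accurately before each update of $\omega$. Ghadimi and Wang (2018) analyze them under a bounded upper-level gradient. Ji and Liang (2023) remove that assumption, and their complexity bound then grows like $\sqrt R$. Lower bounds for the SC-SC setting are given by Ji and Liang (2023) and Chen, Ji and Zhang (2025). Both use a quadratic lower level, for which the approximated gradient is automatically Lipschitz.

Single-loop algorithms move both variables at once (Chen et al., 2022; Hong et al., 2023). Using the small-gain theorem, Li et al. (2024) prove the global estimate

$$\|\omega_k-\omega^*\|\le c_\omega\,\rho^k\big(\|\omega_0-\omega^*\|+\|v_0-v_*(\omega_0)\|\big),\tag{2}$$

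where $c_\omega$ and $\rho<1$ do not depend on the initial point. Their Assumption 2.2 requires the approximated gradient to be globally Lipschitz. That map contains the product of a variable matrix and $\nabla_vf$, so the assumption can fail even for a quadratic $f$.

In this paper, we ask whether any algorithm can achieve (2) without Assumption 2.2. The question concerns a logarithmic factor, so complexity bounds that suppress logarithms cannot decide it. Our lower bounds rest on one observation. The function $f_*$ depends on $g$ only through the graph of $v_*$, and outside a tube of fixed width around that graph, $g$ can be made to carry no new information about $\omega^*$. Entering the tube from distance $R$ costs order $\log R$ queries. We force an algorithm to pay this cost at each of order $\log R$ scales.

Several ingredients are borrowed:

- resisting oracles and zero-chains (Nemirovski and Yudin, 1983; Carmon et al., 2020);
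- chains with flat links (Woodworth and Srebro, 2016; Arjevani et al., 2019);
- smoothed maxima (Agarwal and Hazan, 2018);
- lower-level chains nested in an upper-level chain (Chen, Ji and Zhang, 2025);
- the basic inequality and the $\ell_\infty$ example for convex functions with a quadratic upper bound (Goujaud et al., 2022).

**Main contributions:** First, we show that a small-gain condition is sufficient for the single-loop algorithm to satisfy (2) and, up to an absolute constant, necessary for any deterministic algorithm to do so (Theorem 1). Second, we give upper and lower bounds on the optimal rate that match in $R$, $\kappa_f$ and $\kappa_g$ with no logarithmic gap (Theorem 2). We also give a scalar problem on which the single-loop algorithm has a cycle however small its step sizes are (Proposition 2).

**Notation:** Norms are Euclidean or operator norms, and $t_+=\max\{t,0\}$. The symbols $c,C,C_0,C_1$ denote positive absolute constants. The symbols $C'$ and $R_0$ denote constants that depend only on the parameters in Assumptions 1 and 2. The values of $c,C,C'$ may change between occurrences. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$.

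## 2 Preliminary

### 2.1 The Single-loop Algorithm

Let $J:=\nabla^2_{\omega v}g\,[\nabla^2_{vv}g]^{-1}$. The approximated gradient is $\tilde\nabla f:=\nabla_\omega f-J\nabla_vf$, and the implicit function theorem gives $\tilde\nabla f(\omega,v_*(\omega))=\nabla f_*(\omega)$. The single-loop algorithm is

$$\omega_{k+1}=\omega_k-\alpha\tilde\nabla f(\omega_k,v_k),\qquad v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k).\tag{3}$$

### 2.2 Assumptions

We use the smoothness conditions of Ji and Liang (2023), with some constants merged. Fix $L_f\ge\mu_f>0$, $L_g\ge\mu_g>0$, $H,S>0$ and $M\ge0$.

**Assumption 1.** The function $g$ is $C^2$, with $\mu_gI\preceq\nabla^2_{vv}g\preceq L_gI$ and $\|\nabla^2_{\omega v}g\|\le H$. Both matrices are $S$-Lipschitz in $(\omega,v)$.

**Assumption 2.** The gradient $\nabla f$ is $L_f$-Lipschitz, $f_*$ is $\mu_f$-strongly convex, and $\|\nabla_vf(\omega^*,v_*(\omega^*))\|\le M$.

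The constant $M$ bounds the gradient at one point only. Define

$$h=\frac H{\mu_g},\qquad\kappa_g=\frac{L_g}{\mu_g},\qquad\kappa_f=\frac{L_f(1+h)^2}{\mu_f},\qquad\gamma=\frac{L_f\min\{h,1\}}{\mu_f}.$$

We call $\gamma$ the *loop gain*. Assumption 1 implies that $\|J\|\le h$, that $v_*$ is $h$-Lipschitz, and that $J$ is Lipschitz with constant $S_J:=S(1+h)/\mu_g$.

A *query* at $(\omega,v)$ returns the values of $f$ and $g$ and all their derivatives that exist there. One step of (3) uses one query. Algorithms are deterministic and may know all the parameters and $R$.

We place the initial point at the origin. Let $\mathcal E(k,R)$ be the infimum, over algorithms that output $\hat\omega$ after at most $k$ queries, of the worst-case error $\|\hat\omega-\omega^*\|$. The worst case is over problems of all dimensions that satisfy Assumptions 1 and 2 and $\|\omega^*\|+\|v_*(0)\|\le R$.

## 3 Main Results

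Section 3.1 studies (3), and Section 3.2 gives an upper bound valid for every gain. Sections 3.3 and 3.4 build the hard problems. The theorems follow in Section 3.5. Throughout, $d=\|\omega-\omega^*\|$ and $z=\|v-v_*(\omega)\|$.

### 3.1 Gain of the Approximated Gradient

**Lemma 1.** Under Assumptions 1 and 2,

$$\|\tilde\nabla f(\omega,v)-\nabla f_*(\omega)\|\le L_f(1+h)z+\min\{2h,S_Jz\}\big(M+L_f(1+h)d\big),\tag{4}$$

$$\|\nabla f_*(\omega)\|\le L_f(1+h)^2d+M\min\{2h,S_J(1+h)d\}.\tag{5}$$

*Proof.* For any two points $p,p'$,

$$\tilde\nabla f(p)-\tilde\nabla f(p')=[I,\,-J(p)]\big(\nabla f(p)-\nabla f(p')\big)-\big(J(p)-J(p')\big)\nabla_vf(p').$$

The points $(\omega,v_*(\omega))$ and $(\omega^*,v_*(\omega^*))$ are at most $(1+h)d$ apart. Taking them as $p,p'$ gives (5). Taking $p=(\omega,v)$ and $p'=(\omega,v_*(\omega))$ gives (4). ∎

Set $A=L_f(1+h)+S_JM$ and $\Lambda_0=(1+h)A$. Then $\|\nabla f_*\|\le\Lambda_0d$ by (5).

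**Proposition 1.** If $\gamma\le1/3$ and $0<\beta\le1/L_g$, then (3) satisfies (2) for all sufficiently small $\alpha>0$, uniformly over the problems satisfying Assumptions 1 and 2.

*Proof.* Since $L_f\ge\mu_f$, we have $h\le1/3$ and $2h(1+h)L_f\le\frac89\mu_f$. The right side of (4) is therefore at most $Az+\frac89\mu_fd$. Strong convexity gives

$$\|\omega-\omega^*-\alpha\nabla f_*(\omega)\|^2\le(1-2\alpha\mu_f+\alpha^2\Lambda_0^2)d^2.$$

Hence

$$d_{k+1}\le\big(1-\tfrac19\alpha\mu_f+\tfrac12\alpha^2\Lambda_0^2\big)d_k+\alpha Az_k,$$

$$z_{k+1}\le(1-\beta\mu_g)z_k+h\alpha\big((\Lambda_0+\mu_f)d_k+Az_k\big).$$

Each step thus multiplies $d_k+\sqrt\alpha\,z_k$ by at most

$$\max\big\{1-\tfrac19\alpha\mu_f+\mathcal O(\alpha^{3/2}),\ 1-\beta\mu_g+\mathcal O(\sqrt\alpha)\big\},$$

which is less than one for small $\alpha$. ∎

Without a condition on the gain, small step sizes do not suffice.

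**Proposition 2.** There is a problem with $m=n=1$ satisfying Assumptions 1 and 2 on which, for every $\alpha>0$ and $\beta\in(0,1]$, iteration (3) has an orbit of period two within distance $C(1+1/\alpha)$ of the solution.

*Proof.* Let $f=v^2/2$. Define $g$ by $g(\omega,\omega)=0$ and

$$\nabla_vg=v-\omega+2\big(1-\chi((v-\omega)^2/L^2)\big)\sin\omega.$$

For a large absolute constant $L$, we have $\nabla^2_{vv}g\in[\frac12,\frac32]$, and all derivatives of $\nabla_vg$ are bounded. Also $v_*(\omega)=\omega$ and $f_*=\omega^2/2$. Put $V(\omega)=\omega-2\sin\omega$. Where $|v-\omega|>L$, we have $\nabla_vg=v-V(\omega)$ and $\tilde\nabla f=V'(\omega)v$.

Fix an integer $i_0$ with $2\pi i_0\ge2L+12$. For $a\in I=[2\pi i,2\pi i+\pi]$ and $a'\in I+2\pi i_0$, set

$$v=\frac{(1-\beta)V(a)+V(a')}{2-\beta},\qquad v'=\frac{V(a)+(1-\beta)V(a')}{2-\beta}.$$

Both $|v-a|$ and $|v'-a'|$ are at least $(2\pi i_0-\pi-4)/2-2>L$. The lower update therefore sends $(a,v)$ to $v'$ and $(a',v')$ to $v$. It remains to solve

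$$\alpha V'(a)v-(a-a')=0,\qquad\alpha V'(a')v'-(a'-a)=0.$$

We have $v,v'\ge2\pi i-2$. The derivative $V'$ equals $-1$ at the left end of each interval and $3$ at the right end. Take the least integer $i$ with $\alpha(2\pi i-2)>2\pi i_0+\pi$. Then the first expression has opposite signs on the two $a$-faces of the rectangle, and the second has opposite signs on the two $a'$-faces. The Poincaré–Miranda theorem gives a common zero. ∎

### 3.2 A Double-loop Algorithm

**Lemma 2.** For $R\ge R_0$ and $k\le\kappa_f\sqrt{\kappa_g}\log^2R$,

$$\mathcal E(k,R)\le2R\exp\Big(-\frac{k}{48\kappa_f\sqrt{\kappa_g}\log R}\Big).$$

Moreover, error $\varepsilon$ is reached with $C\kappa_f\sqrt{\kappa_g}\log^2R+C'\log(2+1/\varepsilon)$ evaluations of $\tilde\nabla f$ and $\nabla_vg$.

*Proof.* Integrating (5) along a segment gives $f_*(\omega)-f_*(\omega^*)\le\frac\Lambda2d^2+B$ for each of the two pairs

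$$(\Lambda,B)=(2\kappa_f\mu_f,\ 2M^2/L_f),\qquad(\Lambda,B)=(\Lambda_0,\,0).$$

Following Goujaud et al. (2022), compare this bound at $\omega^*+\nabla f_*(\omega)/\Lambda$ with the tangent plane of $f_*$ at $\omega$. The result is

$$\langle\nabla f_*(\omega),\omega-\omega^*\rangle\ge\frac{\mu_f}2d^2+\frac{\|\nabla f_*(\omega)\|^2}{2\Lambda}-B,$$

and hence

$$\|\omega-\nabla f_*(\omega)/\Lambda-\omega^*\|^2\le(1-\mu_f/\Lambda)d^2+2B/\Lambda.\tag{6}$$

The algorithm maintains a radius $\varrho_t\ge d_t$, starting from $\varrho_0=R$. It uses the first pair while $\varrho_t^2\ge\max\{1,8M^2/(\mu_fL_f)\}$ and the second pair afterwards. In both cases $B\le\mu_f\varrho_t^2/4$. At stage $t$, it finds $v_t$ with

$$z_t\le\frac{\mu_f\varrho_t}{8\big(A+S_JL_f(1+h)\varrho_t\big)}\tag{7}$$

and sets $\omega_{t+1}=\omega_t-\tilde\nabla f(\omega_t,v_t)/\Lambda$. By (4), the gradient error is at most $\mu_f\varrho_t/8$. By (6), the exact step ends within $(1-\mu_f/(4\Lambda))\varrho_t$ of $\omega^*$. We may therefore take $\varrho_{t+1}=(1-\mu_f/(8\Lambda))\varrho_t$.

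To obtain (7), run Nesterov's method on $g(\omega_t,\cdot)$ from the previous lower iterate, which lies within $C'\varrho_t$ of $v_*(\omega_t)$. After $s$ steps, the squared distance is multiplied by at most $(1+\kappa_g)e^{-s/\sqrt{\kappa_g}}$ (Nesterov, 2004, Section 2.2). A stage thus costs at most

$$2\sqrt{\kappa_g}\log(1+\varrho_t)+C'\le3\sqrt{\kappa_g}\log R$$

queries.

With the first pair, each stage multiplies $\varrho_t$ by $1-1/(16\kappa_f)$. For large $R$, this pair is used throughout the first $\lfloor k/(3\sqrt{\kappa_g}\log R)\rfloor$ stages, which proves the first claim. It is used for at most $C\kappa_f\log R$ stages in total. Each later stage costs at most $C'$ queries and contracts by a fixed factor, which proves the second claim. ∎

### 3.3 Chains in the Lower Level

Write $v=(y,w)$ and fix integers $N,T\ge1$. A *frame* consists of orthonormal vectors $u_j$ in the $\omega$-space and orthonormal vectors $e_{j,i}$ in the $y$-space, for $1\le j\le N$ and $1\le i\le T$. Put $x_j=\langle u_j,\omega\rangle$ and $y_{j,i}=\langle e_{j,i},y\rangle$. We list the frame as

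$$(b_1,\dots,b_D)=(u_1,e_{1,1},\dots,e_{1,T},\,u_2,e_{2,1},\dots,e_{N,T}).$$

A family of problems indexed by frames is a *chain* if, for each $i$, near every point orthogonal to $b_i,\dots,b_D$ the functions $f$ and $g$ are determined by $b_1,\dots,b_i$.

When checking this property, we call $j$ the *current block* if $b_i\in\{u_j,e_{j,1},\dots,e_{j,T}\}$. At the point in question, $y_{j,T}=0$ and $x_l=0$ for all $l>j$.

**Lemma 3.** Consider a chain whose $\omega$- and $y$-spaces have dimension $D+k+1$, and suppose $j_k:=\lceil k/(T+1)\rceil+1\le N$. For every algorithm making $k$ queries, there is a frame for which its output is orthogonal to $u_j$ for all $j\ge j_k$.

*Proof.* After query $i$, choose $b_i$ orthogonal to the earlier frame vectors and to the first $i$ queries. All later vectors will also be orthogonal to query $i$, so its answer is already determined. At the end, choose $b_{k+1},\dots,b_D$ orthogonal to the output as well. The vector $u_j$ has position $(j-1)(T+1)+1$, which exceeds $k$ when $j\ge j_k$. ∎

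Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $0\le\sigma''\le1$, and $\sigma''=1$ on $[2,\infty)$. Then $\sigma'(t)\ge(t-2)_+$. For $\nu\ge1$, put $y_{j,0}=x_j/\nu^2$ and define

$$G(\omega,y)=\frac12\|y\|^2+\nu^2\sum_{j=1}^N\sum_{i=1}^T\sigma(y_{j,i-1}-y_{j,i}),\qquad r=\frac{\nabla_yG}{\nu^2},\qquad\theta=2\nu^4e^{2T/\nu}.$$

We use three elementary properties.

- We have $I\preceq\nabla^2_{yy}G\preceq5\nu^2I$ and $\|\nabla^2_{\omega y}G\|\le1$.
- Each derivative of $r$ of positive order is bounded by a constant depending only on the order. Indeed, $r-y/\nu^2$ applies $\sigma'$ coordinatewise between two linear maps of norm at most $2$.
- The function $G$, and hence $r$, has the chain property. Each link involves two consecutive frame vectors and vanishes near any point orthogonal to both.

Let $r_j=(\langle e_{j,i},r\rangle)_{i\le T}$ be the residual of block $j$. When $x_j$ is large, this residual stays large until the whole block has been discovered.

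**Lemma 4.** If $y_{j,T}=0$ and $x_j>\theta$, then $\|r_j\|>1$.

*Proof.* Suppose $y_{j,T}=0$ and $\|r_j\|\le1$. Write $y_i=y_{j,i}$, $s_i=\sigma'(y_{i-1}-y_i)\ge0$ and $s_{T+1}=0$. The $i$th entry of $r_j$ is $y_i/\nu^2-s_i+s_{i+1}$. Therefore

$$s_i\le s_{i+1}+(y_i)_+/\nu^2+1,\qquad(y_{i-1})_+\le(y_i)_++s_i+2.$$

The quantities $E_i=(y_i)_++\nu s_{i+1}$ satisfy $E_T=0$ and $E_{i-1}\le(1+2/\nu)E_i+4\nu$. Thus $E_0\le2\nu^2e^{2T/\nu}$, and $x_j=\nu^2y_0\le\theta$. ∎

### 3.4 Two Hard Families

The first family needs only a large gain and is smooth in all variables jointly.

**Lemma 5.** Let $\gamma\ge C_0$, $\kappa_g\ge12$ and $\nu=1$. There is an absolute constant $q\in(0,\frac12]$ such that, for all $N$ and $T$, there is a chain with

$$\omega^*=\sum_ja_ju_j,\qquad a_j=8\theta q^{j-N},\qquad v_*(0)=0.$$

It satisfies Assumptions 1 and 2 with $M=0$ and with $S$ replaced by $C'$. Every derivative of $f$ and $g$ of order at least two is bounded independently of $N$ and $T$.

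*Proof.* **Lower level.** For scalars $w,x$, define

$$\psi(w,x)=wx\Big(1-\chi\Big(\frac{x^2}{1+w^2}\Big)\Big),\qquad\varphi(w,x)=\big(wx-\psi(w,x)\big)\chi(w^2).$$

The function $\psi$ vanishes near the line $x=0$. Its derivatives of order at least two are bounded, because it is the restriction to $t=1$ of a function of $(t,w,x)$ that is homogeneous of degree two and smooth away from the origin. The function $\varphi$ has compact support. With $w=(w_2,\dots,w_N)$, set

$$\bar g=G+\sum_{j=2}^N\Big[\frac{w_j^2}2-\epsilon\,\psi(w_j,x_j)-\epsilon\,\varphi(w_j,x_j)\Big(1-\chi\Big(\frac{x_{j-1}}{4\theta}\Big)\Big)\chi(\|r_{j-1}\|^2)\Big].$$

Each coordinate occurs in at most two summands. Hence the bounds on derivatives of order at least two do not grow with $N$. For a small absolute constant $\epsilon\le\frac12$, we obtain $\frac12I\preceq\nabla^2_{vv}\bar g\preceq6I$ and $\|\nabla^2_{\omega v}\bar g\|\le2$.

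Near the minimizer of $G(\omega,\cdot)$, every factor $\chi(\|r_{j-1}\|^2)$ equals one. That minimizer is therefore the $y$-part of the minimizer of $\bar g$, and the equations for the $w_j$ decouple.

We claim that the minimizer has $w_j=\epsilon x_j$ whenever $x_{j-1}\ge4\theta$. Indeed,

$$\psi+\varphi=wx-wx\,\chi\Big(\frac{x^2}{1+w^2}\Big)\big(1-\chi(w^2)\big).$$

On the line $w=\epsilon x$, either $w^2<\frac12$ or $x^2\ge4w^2>1+w^2$. In both cases $\psi+\varphi=wx$ nearby, which proves the claim.

Let $\lambda=\min\{h,1\}/4$ and $g(\omega,v)=2\mu_g\lambda^2\bar g(\omega,v/\lambda)$. Then $g$ satisfies Assumption 1 with $S$ replaced by $C'$, and $v_*(0)=0$. Its minimizer has $w_j=\lambda\epsilon x_j$ whenever $x_{j-1}\ge4\theta$.

**Upper level.** Take a compactly supported $C^\infty$ function $U$ with $U(s)=s$ on $[-2,2]$ and $|U''|\le\frac14$. With $s_j=x_j/a_j$, define

$$\frac f{2\mu_f}=\frac{\|\omega\|^2}2-a_1x_1-\sum_{j=2}^Na_j^2\big(1-\chi(s_{j-1})\big)\Big[U(s_j)+\chi(s_j^2)\Big(\frac{U(w_j/a_j)}{\lambda\epsilon}-s_j\Big)\Big].$$

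Then $\|\nabla^2f\|\le C\mu_f/\lambda\le L_f$ if $C_0$ is large. The higher derivatives are bounded as well, since $a_j\ge1$.

If $\chi(s_{j-1})\ne1$, then $x_{j-1}>a_{j-1}/2\ge4\theta$. At $v=v_*(\omega)$, the bracket then reduces to $U(s_j)$. Hence

$$\frac{f_*}{2\mu_f}=\frac{\|\omega\|^2}2-a_1x_1-\sum_{j=2}^Na_j^2\big(1-\chi(s_{j-1})\big)U(s_j).$$

Since $a_j/a_{j-1}=q$, the Hessian of the sum has norm at most $\frac14+Cq$. For small $q$, the function $f_*$ is therefore $\mu_f$-strongly convex. Since $\chi(1)=\chi'(1)=0$, both $\nabla f_*$ and $\nabla_vf$ vanish at $\omega=\sum_ja_ju_j$.

**Chain property.** Let $j$ be the current block. In both sums, the summands of index at most $j$ involve only known vectors. Those of index at least $j+2$ are locally zero, apart from the terms $w_l^2/2$.

Consider the summands of index $j+1$. In $f$, the bracket locally equals $U(w_{j+1}/a_{j+1})/(\lambda\epsilon)$, which does not involve $u_{j+1}$. In $\bar g$, the $\psi$-term vanishes locally. The $\varphi$-term also vanishes locally, through its first cutoff if $x_j\le\theta$, and through its second cutoff and Lemma 4 if $x_j>\theta$. ∎

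To obtain the sharp dependence on $\kappa_f$, we need an objective that hides about $\kappa_f$ directions at each scale. For $K\ge2$, redefine

$$q=\sqrt{1-1/K},\qquad a_j=32K\theta\,q^{j-N},\qquad\omega^*=\sum_ja_ju_j.\tag{8}$$

Note that $\sum_{i\ge j}a_i^2\le Ka_j^2$.

**Lemma 6.** There is a convex $C^\infty$ function $F$ on $\mathbb R^N$ such that, in every ambient dimension, $\Phi(\omega)=\frac12\|\omega\|^2+F(x)$ has the following properties.

1. $\Phi\ge d^2/2$, with equality when $d\le\frac12$.
2. Where $d\ge\frac18$, the function $Q=\sqrt{2\Phi}$ satisfies $\|\nabla Q\|\le C\sqrt K$ and $\|\nabla^2Q\|\le CN^2K$.
3. Near any point with $x_j\le\theta$ and $x_l=0$ for all $l>j$, the function $F$ depends only on $x_1,\dots,x_j$.

*Proof.* For $1\le j\le N+1$, with $a_{N+1}=x_{N+1}=0$, let

$$\ell_j(x)=\sum_{i<j}\Big(\frac{a_i^2}2-a_ix_i\Big)+Ka_j(a_j-2x_j),\qquad t(x)=\Big(\max_{i\le N}(a_i-x_i)-1\Big)_+.$$

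Set $F_0=\max_j\ell_j+Kt^2$, $\Phi_0=\frac12\|\omega\|^2+F_0$ and $Q_0=\sqrt{2\Phi_0}$. Since $\frac12\|\omega\|^2+\ell_{N+1}=d^2/2$, we have $Q_0^2\ge d^2+2Kt^2$.

**Gradient bound.** For $j\le N$, put $p_j=\sum_{i\ge j}a_iu_i$. Then

$$\begin{aligned}\ell_j-\ell_{N+1}&=\langle\omega-\omega^*,p_j\rangle+\tfrac12\|p_j\|^2-Ka_j^2+2Ka_j(a_j-x_j)\\&\le Ka_j\big(d/\sqrt K-a_j/2+2t+2\big).\end{aligned}$$

Since $a_j\ge8$, the piece $\ell_j$ can attain the maximum only if $a_j\le4d/\sqrt K+8t$. This is impossible when $d\le1$, because then $t=0$. So $\Phi_0=d^2/2$ for $d\le1$.

In general, the same condition gives $Ka_j\le10\sqrt KQ_0$. The gradient of $\frac12\|\omega\|^2+\ell_j$ is $\omega-\omega^*+p_j-2Ka_ju_j$. Thus, almost everywhere and with $j$ the maximizing index,

$$\|\nabla\Phi_0\|\le d+3Ka_j+2Kt\le33\sqrt KQ_0.\tag{9}$$

This also holds for $j=N+1$. It shows that $Q_0$ is $33\sqrt K$-Lipschitz.

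**Inactive pieces.** Suppose $x_j\le\theta+1$ and $|x_l|\le1$ for all $l>j$. For $j\le i\le N$,

$$\begin{aligned}\ell_i-\ell_{i+1}&=K(a_i^2-a_{i+1}^2)-\tfrac12a_i^2-(2K-1)a_ix_i+2Ka_{i+1}x_{i+1}\\&\ge a_i\big(a_i/2-2K(\theta+2)\big)>0.\end{aligned}$$

For $j\le i<N$,

$$(a_i-x_i)-(a_{i+1}-x_{i+1})\ge\frac{a_i}{2K}-\theta-2>0.$$

Both maxima are therefore attained at indices at most $j$. On this region, $F_0$ depends only on $x_1,\dots,x_j$.

**Smoothing.** Let $\eta=1/(264\sqrt K)$. Let $\xi\in\mathbb R^N$ have independent coordinates, each with a fixed smooth even density rescaled to be supported in $[-\eta/\sqrt N,\eta/\sqrt N]$. Define $F(x)=\mathbb EF_0(x+\xi)$.

Property 3 follows from $\|\xi\|\le\eta$. Jensen's inequality gives $F\ge F_0$, and $F_0$ is affine where $d\le1$. This proves property 1.

Where $d\ge\frac18$, we have $Q_0(\omega+\sum_i\xi_iu_i)\le Q_0(\omega)+\frac18\le2Q(\omega)$. Averaging (9) gives $\|\nabla\Phi\|\le66\sqrt KQ$. Differentiating the density once gives

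$$\|\nabla^2\Phi\|\le1+CN^2\eta^{-1}\sqrt KQ\le CN^2KQ.$$

Property 2 follows from $\nabla Q=\nabla\Phi/Q$ and $\nabla^2Q=(\nabla^2\Phi-\nabla Q\nabla Q^\top)/Q$. ∎

We now realize $\mu_f\Phi$ as $f_*$, in such a way that new directions are visible only inside a tube.

**Lemma 7.** Let $\gamma\ge C_0$, $h\ge1$, $\kappa_g\ge12$ and $\nu=\sqrt{\kappa_g/12}$. There is a number $K\ge\max\{2,c\kappa_f\}$, depending only on the parameters, such that for all $N$ and $T$ there is a chain with minimizer (8) and $v_*(0)=0$. It satisfies Assumptions 1 and 2 with $M=0$ and with $S$ replaced by $C'N^2$.

*Proof.* **Upper level.** Let $\tau(s)=s(1-\chi(2s))$. This function vanishes for $s\le\frac14$ and equals $s$ for $s\ge\frac12$. By Lemma 6, the function $W=\tau(Q)/\sqrt K$ is $C^\infty$, with $\|\nabla W\|\le C$ and $\|\nabla^2W\|\le CN^2K$. For a scalar $w$, define

$$\bar f(\omega,y,w)=\frac K2w^2+\frac12\big(d^2-\tau(d)^2\big).$$

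The second term is supported in $d\le\frac12$, and its Hessian has norm at most $C$. Property 1 of Lemma 6 gives $\bar f(\omega,y,W(\omega))=\Phi(\omega)$ and $W(\omega^*)=0$.

**A flattened copy of $W$.** The function $W$ depends only on $x$ and $\|\omega\|$. Extend it by the same formula to $\mathbb R^m\times\mathbb R^N$, where it obeys the same bounds. For $\delta>0$, set $\vartheta_j=\frac\pi2(1-\chi(x_j^2/\delta^2))$ and

$$Z(\omega)=\Big(\omega+\sum_j(\sin\vartheta_j-1)x_ju_j,\ (x_j\cos\vartheta_j)_{j\le N}\Big),\qquad\widetilde W=W\circ Z,\qquad\Delta=W-\widetilde W.$$

The map $Z$ preserves norms and replaces $x_j$ by $x_j\sin\vartheta_j$, which vanishes near $x_j=0$. Hence $\widetilde W$ does not involve $u_j$ near any point with $x_j=0$.

We have $\|Z(\omega)-(\omega,0)\|\le2\delta\sqrt N$. The first two derivatives of $Z$ are bounded by $C$ and $C/\delta$. Taking $\delta=c/\sqrt N$ makes $|\Delta|$ smaller than any prescribed absolute constant. The gradients of $\widetilde W$ and $\Delta$ are then bounded by $C$, and their Hessians by $CN^2K$.

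**Lower level.** With $p=w-\widetilde W(\omega)$, define

$$\bar g(\omega,y,w)=G(\omega,y)+\frac12p^2-\Delta(\omega)\,p\,\chi(\|r\|^2+p^2).\tag{10}$$

The map $(r,p)\mapsto p\chi(\|r\|^2+p^2)$ and each of its derivatives are bounded independently of the dimension. The $vv$-Hessian of the last term of (10) therefore has norm at most $C|\Delta|\le\frac12$. Consequently,

$$\tfrac12I\preceq\nabla^2_{vv}\bar g\preceq6\nu^2I,\qquad\|\nabla^2_{\omega v}\bar g\|\le C_1.$$

The derivatives of these two matrices contain at most two derivatives of $\widetilde W$ and $\Delta$, so they are bounded by $CN^2K$.

Near the point where $r=0$ and $p=\Delta(\omega)$, the cutoff in (10) equals one. Both $\nabla_y\bar g$ and $\partial_w\bar g=p-\Delta$ vanish at that point. The lower-level solution thus has $w=W(\omega)$. It follows that $\bar f_*=\Phi$ and that $\nabla_v\bar f=0$ at the optimum.

**Chain property.** The vectors $e_{l,i}$ enter only through $G$ and $r$, which have the chain property. If the current block is $j=N$, all the $u_l$ are known and nothing remains to check.

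Let $j<N$. Then $d\ge a_N$, so $\bar f=Kw^2/2$ locally. The function $\widetilde W$ locally involves only $u_1,\dots,u_j$. If $x_j\le\theta$, the same holds for $\Delta$ by property 3 of Lemma 6. If $x_j>\theta$, then $\|r\|>1$ by Lemma 4, and the last term of (10) vanishes locally.

**Scaling.** Let $\lambda=h/(2C_1)$, $K=\lambda^2L_f/\mu_f$ and $\bar v=(0,W(0))$. The point $\bar v$ minimizes $\bar g(0,\cdot)$ and does not depend on the frame. Set

$$f(\omega,v)=\mu_f\bar f(\omega,v/\lambda+\bar v),\qquad g(\omega,v)=2\mu_g\lambda^2\bar g(\omega,v/\lambda+\bar v).$$

The bounds involving $\mu_g$, $L_g$ and $H$ hold by the choice of $\nu$ and $\lambda$. If $C_0$ is large, then $K\ge2$ and $\|\nabla^2f\|\le\mu_f\max\{K/\lambda^2,C\}\le L_f$. Finally, $h\ge1$ gives $K\ge c\kappa_f$. ∎

### 3.5 Putting Things Together

We use the dilation $(f,g)\mapsto(t^2f(\cdot/t),\,t^2g(\cdot/t))$. It multiplies $\omega^*$ by $t$ and divides the Lipschitz constant of the Hessians by $t$. It preserves the chain property, the conditions $M=0$ and $v_*(0)=0$, and all other parameters.

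**Theorem 1.** Consider the problems satisfying Assumptions 1 and 2.

**(a)** If $\gamma\le1/3$, the single-loop algorithm with suitable constant step sizes satisfies (2) uniformly over these problems.

**(b)** If $\gamma\ge C_0$ and $\kappa_g\ge12$, then for $R\ge R_0$ and $1\le k\le c\log^2R$,

$$\mathcal E(k,R)\ge cR\exp(-Ck/\log R).$$

Hence no deterministic algorithm satisfies (2) uniformly, with $k$ counting queries, even if $c_\omega\rho^k$ is replaced by an arbitrary sequence tending to zero. The hard problems have $M=0$, and each of their derivatives of order at least two is bounded independently of $R$.

*Proof.* Part (a) is Proposition 1. For (b), use Lemma 5 with $T=\lfloor\frac18\log R\rfloor$ and $N=j_k$. Then $\theta\le2R^{1/4}$ and $N-1\le1+8k/\log R$. For small $c$,

$$\|\omega^*\|\le2a_1=16\theta q^{1-N}\le C\sqrt R.$$

Dilate by $t=R/\|\omega^*\|$. For large $R$, we have $t\ge1$, and the Hessian blocks become $S$-Lipschitz. By Lemma 3, some frame forces an error of at least

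$$ta_N\ge\tfrac12Rq^{N-1}\ge\tfrac12R\,q^{1+8k/\log R}.$$

Fixing $k$ and letting $R\to\infty$ shows that the worst-case relative error after $k$ queries is at least $q/2$. This excludes every uniform rate. ∎

**Theorem 2.** Let $\gamma\ge C_0$, $h\ge1$ and $\kappa_g\ge12$. For $R\ge R_0$ and $1\le k\le c\,\kappa_f\sqrt{\kappa_g}\log^2R$,

$$\frac R2\exp\Big(-\frac{Ck}{\kappa_f\sqrt{\kappa_g}\log R}\Big)\ \le\ \mathcal E(k,R)\ \le\ 2R\exp\Big(-\frac{k}{48\kappa_f\sqrt{\kappa_g}\log R}\Big).$$

For each fixed $\varepsilon>0$ and all sufficiently large $R$, the least number of queries that guarantees error $\varepsilon$ is $\Theta(\kappa_f\sqrt{\kappa_g}\log^2R)$, with absolute implied constants.

*Proof.* The upper bounds are Lemma 2. For the lower bound, use Lemma 7 with $T=\lfloor\frac\nu8\log R\rfloor$ and $N=j_k+\lceil K\rceil$. Then

$$\theta\le2\nu^4R^{1/4},\qquad j_k-1\le1+\frac{8k}{\nu\log R},\qquad q\ge e^{-1/K}.$$

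For small $c$, we have $N\le K+3+\frac K4\log R$, and so

$$\|\omega^*\|\le\sqrt Ka_1\le32K^{3/2}\theta e^{N/K}\le C'\sqrt R.$$

After dilation by $R/\|\omega^*\|$, the Hessian blocks are Lipschitz with constant $C'R^{-1/2}\log^2R$. This is at most $S$ for large $R$. By Lemma 3, some frame forces

$$\frac{\|\hat\omega-\omega^*\|^2}{R^2}\ge\frac{\sum_{i\ge j_k}a_i^2}{\sum_{i\ge1}a_i^2}\ge(1-q^{2K})\,q^{2(j_k-1)}\ge\frac{1-e^{-1}}2\exp\Big(-\frac{16k}{K\nu\log R}\Big).$$

Since $K\nu\ge c\kappa_f\sqrt{\kappa_g}$, this is the stated bound. At $k=\lfloor c\kappa_f\sqrt{\kappa_g}\log^2R\rfloor$ with $c$ small, it is at least $\sqrt R/2$, which exceeds $\varepsilon$ for large $R$. ∎

In the common normalization $H=L_g$, the complexity in Theorem 2 is $\Theta\big((L_f/\mu_f)\kappa_g^{5/2}\log^2R\big)$. The constants $S$ and $M$ affect only how large $R$ must be. The second logarithm can be traced to (7): however large $\varrho_t$ is, the lower level must be solved to bounded absolute accuracy. Under Assumption 2.2 of Li et al. (2024), accuracy proportional to $\varrho_t$ is enough.

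## 4 Conclusion

Under ordinary smoothness, global linear convergence in SC-SC bilevel optimization depends on a loop gain. With a small gain, the single-loop algorithm achieves it. With a large gain, no deterministic algorithm does, so an additional hypothesis such as that of Li et al. (2024) is necessary. For $h\ge1$, the optimal complexity is then $\Theta(\kappa_f\sqrt{\kappa_g}\log^2R)$.

The lower bounds use dimensions of the same order as the query bounds, and we have not treated randomized algorithms. The critical gain is located only between $1/3$ and $C_0$. Assumption 1 does not restrict $\nabla^2_{\omega\omega}g$. This block is bounded in Theorem 1(b) but not in Theorem 2, so the sharp dependence on $\kappa_f$ and $\kappa_g$ under such a bound is not determined here.
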